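# A short convergence proof for a smoothing Newton-type algorithm in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems of Ling, Ni, Qi and Wu for their smoothing Newton-type algorithm for semi-infinite programming with twice continuously differentiable data and a compact index set. At an accumulation point satisfying their CD-regularity condition, we show that: (a) the point solves the reformulated KKT system if two ratios in the step-size rule stay away from zero along a subsequence converging to it; (b) if the point solves that system, the whole sequence converges to it superlinearly; and (c) the rate in (b) is quadratic if the second derivatives of the data are locally Lipschitz. The proof uses calculus, Fatou's lemma and dominated convergence. No theorem of nonsmooth analysis is needed.

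**Keywords** Semi-infinite programming · KKT system · Smoothing Newton method · CD-regularity · Convergence

## 1 Introduction

The subject of this paper is the semi-infinite programming (SIP) problem

$$\min f(x)\quad\text{s.t.}\quad g(x,v)\le 0\ \ \text{for all } v\in V, \tag{1.1}$$

where $V=\{v\in\mathbb R^m: c(v)\le0\}$ is nonempty and compact. Throughout, $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $c:\mathbb R^m\to\mathbb R^q$ are of class $C^2$. Applications and classical methods are surveyed in [6].

Semismooth and smoothing Newton methods for the KKT system of (1.1) were developed in [17] and [10], with the infinitely many feasibility constraints left out of the system. In [13] these constraints are aggregated into one integral. Ling, Ni, Qi and Wu [11] combined this aggregation with the fast and safe steps of [8] and the variable smoothing parameter of [15]. Their main result is the global and superlinear convergence of the resulting algorithm [11, Theorems 5.5 and 5.6, Corollary 5.1].

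The proof in [11], which is the only one we know, depends on several substantial results. These include the semismoothness of integral functions [13, 14], calculus rules for generalized Jacobians [2], an error bound for semismooth equations, a convergence criterion of Moré and Sorensen [12], and a residual estimate of Facchinei and Soares [3].

We prove the same theorems, with no additional assumption and without these results. Three observations make this possible.

1. The fast step is a perturbed Newton step for a map $\Psi$ that *does not contain the integral*. The required Newton estimate for $\Psi$ follows from Euler's identity for homogeneous functions.
2. Up to a vanishing error, the smoothed Jacobian is an explicit average of nearby unsmoothed Jacobians. Thus CD-regularity bounds its inverse directly.
3. One of the step-size hypotheses forces the gradient of the merit function to have a limit at the accumulation point. The ordinary Armijo argument then applies, even if the smoothing parameter tends to zero.

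The third observation also removes a step of [11] that needs further justification; see the remark after Theorem 4.1. In addition, the proof gives a condition for quadratic convergence, as asked for in [11, Sect. 7].

Several ingredients are classical. The local Newton argument goes back to Kummer [9] and Qi and Sun [16], and we use it in a form close to [5, Sect. 2.3]. Lemma 2.1 is a version of the strong semismoothness of the Fischer–Burmeister function [4]. Lemma 4.1 is a Jacobian consistency result in the sense of [1]. For the Fischer–Burmeister function, consistency with the larger, rowwise generalized Jacobian is shown in [7]; our averaging argument reaches Clarke's Jacobian itself. Lemma 4.2 combines the reason why the squared Fischer–Burmeister function is smooth [3] with a null-set criterion for differentiating integrals, as in [14]. It uses the computation in [11, Proposition 5.1] in the reverse direction.

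Section 2 sets up the equations, Sect. 3 describes the algorithm, and Sect. 4 proves its convergence. Section 5 contains closing comments.

We write $DH$ for the Jacobian of a map $H$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For a locally Lipschitz map $H:\mathbb R^N\to\mathbb R^N$, Clarke's Jacobian $\partial H(z^*)$ is the convex hull of all limits of $DH(z)$ as $z\to z^*$ through points of differentiability. This set of limits is closed and bounded, so $\partial H(z^*)$ is compact. The map $H$ is *CD-regular* at $z^*$ if every matrix in $\partial H(z^*)$ is nonsingular.

## 2 The smoothed equation reformulation

We recall the system of [11]. Fix the number $p$ of attainers, and let

$$z=(x,u,v^1,\dots,v^p,w^1,\dots,w^p),\qquad y=(t,s,z),$$

where $u\in\mathbb R^p$, $v^i\in\mathbb R^m$, $w^i\in\mathbb R^q$ and $t,s\in\mathbb R$. Put

$$\bar\phi(t,a,b)=\sqrt{t^2+a^2+b^2}-a-b .$$

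The map $\bar P(t,z)$ consists of the $C^1$ blocks

$$\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i),\qquad -u_i\nabla_vg(x,v^i)+\sum_{j=1}^q w^i_j\nabla c_j(v^i)\quad(1\le i\le p),$$

and the $\ell=p(q+1)$ complementarity components

$$\bar\phi\big(t,u_i,-g(x,v^i)\big),\qquad \bar\phi\big(t,w^i_j,-c_j(v^i)\big)\qquad(1\le i\le p,\ 1\le j\le q).$$

We list the latter as $\bar\phi(h_i)$, where $h_i=(t,a_i,b_i)$ and $1\le i\le\ell$. The $a_i$ are distinct coordinates of $z$, and the $b_i$ are $C^2$ functions of the remaining coordinates.

The infinite constraint enters through

$$\bar G(t,x)=\frac12\int_V\big(\rho+g(x,v)\big)\,dv\ \ge 0,\qquad \rho=\rho(t,x,v)=\sqrt{g(x,v)^2+4t^2}.$$

Define $F(y)=\bar G(t,x)+s$ and

$$\Phi(y)=\begin{pmatrix}t\\ F(y)\\ \bar P(t,z)\end{pmatrix},\qquad \Psi(y)=\begin{pmatrix}t\\ s\\ \bar P(t,z)\end{pmatrix},\qquad \theta(y)=\frac12\|\Phi(y)\|^2 .$$

The system to be solved is $\Phi(y)=0$ with $s\ge0$. The map $\Psi$ is auxiliary.

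These functions are continuous everywhere and are $C^1$ on the convex set $\Omega=\{y:t>0,\ s>0\}$. On $\Omega$ we have $\|\Psi\|\le\|\Phi\|$, $\nabla_s\theta=F>0$, and

$$\nabla_t\bar G=\int_V\frac{2t}{\rho}\,dv,\qquad \nabla_x\bar G=\frac12\int_V\Big(1+\frac g\rho\Big)\nabla_xg\,dv. \tag{2.1}$$

The quantities $2t/\rho$, $g/\rho$ and $\nabla\bar\phi$ are bounded. Hence $D\Phi$ and $D\Psi$ are bounded on bounded subsets of $\Omega$, and $\Phi$ is Lipschitz on bounded subsets of the closure $\overline\Omega$.

From now on, $y^*=(t^*,s^*,z^*)$ denotes a point of $\overline\Omega$. The symbols $O$ and $o$ refer to $y\to y^*$ with $y\in\Omega$. We call the component $\bar\phi(h_i)$ *degenerate* if $h_i(y^*)=0$. Every other component of $\Psi$ is $C^1$ near $y^*$.

**Lemma 2.1** *The remainder $E(y)=\Psi(y)-\Psi(y^*)-D\Psi(y)(y-y^*)$ is $o(\|y-y^*\|)$. It is $O(\|y-y^*\|^2)$ if the second derivatives of $f$, $g$ and $c$ are locally Lipschitz.*

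*Proof* For nondegenerate components, both claims follow from the mean value theorem. Since $\bar\phi$ is positively homogeneous, $\bar\phi(h)=\nabla\bar\phi(h)^Th$ for $h\ne0$. Therefore the remainder of a degenerate component equals

$$\nabla\bar\phi(h_i(y))^T\big[h_i(y)-h_i(y^*)-Dh_i(y)(y-y^*)\big].$$

This is $O(\|y-y^*\|^2)$, because $\nabla\bar\phi$ is bounded and $h_i$ is $C^2$. □

## 3 The smoothing Newton-type algorithm

Choose $\gamma,\sigma,r\in(0,1)$ and $\bar y=(\bar t,\bar s,0)\in\Omega$ such that $\kappa:=1-\gamma\|\bar y\|>0$. A positive number divided by zero is read as $+\infty$.

**Algorithm 3.1** [11, Algorithm 4.1]

**Step 0.** Take any $z^0$. Set $y^0=(\bar t,\bar s,z^0)$, $\beta_{-1}=\gamma$ and $k=0$.

**Step 1.** Stop if $\nabla\theta(y^k)=0$. Otherwise set

$$\alpha_k=\min\Big\{1,\ \frac{s^k}{F(y^k)},\ \frac{t^k}{|\nabla_t\theta(y^k)|}\Big\},\qquad \beta_k=\min\big\{\beta_{k-1},\ \gamma\alpha_k^2\|\nabla\theta(y^k)\|^2\big\}.$$

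**Step 2.** Set $d_G^k=-\alpha_k\nabla\theta(y^k)+\beta_k\bar y$. If possible, find $d_N^k$ with

$$D\Psi(y^k)\,d_N^k=\beta_k\bar y-\Psi(y^k). \tag{3.1}$$

**Step 3.** If $d_N^k$ exists and $\theta(y^k+d_N^k)\le\sigma\theta(y^k)$, set $y^{k+1}=y^k+d_N^k$ (*fast step*). Otherwise set $y^{k+1}=y^k+\lambda_kd_G^k$ (*safe step*), where $\lambda_k$ is the largest $\lambda\in\{1,r,r^2,\dots\}$ satisfying

$$\theta(y^k+\lambda d_G^k)\le\theta(y^k)-\sigma\kappa\lambda\alpha_k\|\nabla\theta(y^k)\|^2. \tag{3.2}$$

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark** Only the notation differs from [11]. The first two rows of (3.1) are equations (4.3) there, and the remaining rows are (4.4).

**Lemma 3.1** *The algorithm is well defined, its iterates lie in $\Omega$, and $\theta(y^k)$ is decreasing. Whenever iteration $k$ does not stop, we have $0<\beta_k\le\gamma\|\nabla\theta(y^k)\|^2$, the segment from $y^k$ to $y^k+d_G^k$ lies in $\Omega$, and*

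$$\nabla\theta(y^k)^Td_G^k\le-\kappa\alpha_k\|\nabla\theta(y^k)\|^2,\qquad \|d_G^k\|\le2\alpha_k\|\nabla\theta(y^k)\|. \tag{3.3}$$

*Proof* Suppose inductively that $y^k\in\Omega$ and $0<\beta_{k-1}\le\gamma$, and that $\nabla\theta(y^k)\ne0$. Then $0<\alpha_k\le1$, which gives the bounds on $\beta_k$. Since $\min\{1,a^2\}\le a$ for $a\ge0$, we also have

$$\|\beta_k\bar y\|\le(1-\kappa)\alpha_k\|\nabla\theta(y^k)\|,$$

and (3.3) follows. As $\sigma<1$, inequality (3.2) holds for small $\lambda>0$. Both kinds of step decrease $\theta$.

The first two coordinates of $y^k+d_N^k$ are $\beta_k\bar t$ and $\beta_k\bar s$. Those of $y^k+d_G^k$ are at least as large, by the choice of $\alpha_k$ and the identity $\nabla_s\theta=F$. Convexity of $\Omega$ completes the induction. □

If $D\Phi(y^k)$ is nonsingular, then $\nabla\theta(y^k)=D\Phi(y^k)^T\Phi(y^k)\ne0$, because $t^k>0$. Thus the nonsingularity assumption in [11, Theorem 5.5] ensures that the sequence is infinite. We need it for no other purpose.

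## 4 Convergence analysis

We begin with the consequences of CD-regularity.

**Lemma 4.1** *Let $\bar P(t^*,\cdot)$ be CD-regular at $z^*$. Then $D\Psi(y)$ is nonsingular for $y\in\Omega$ near $y^*$, and*

$$\|D\Psi(y)^{-1}\|=O(1),\qquad \|\Phi(y)\|=O(\|\nabla\theta(y)\|). \tag{4.1}$$

*Proof* Let $\mathcal J$ be Clarke's Jacobian of $\bar P(t^*,\cdot)$ at $z^*$. We claim that

$$\operatorname{dist}\big(D_z\bar P(t,z),\mathcal J\big)=o(1). \tag{4.2}$$

Let $I$ be the set of indices of degenerate components. If $I$ is empty, (4.2) holds by continuity. Otherwise $t^*=0$, and we argue as follows.

For $y\in\Omega$ near $y^*$, put $\eta_i=\sqrt{t^2+a_i^2}$. For $\varepsilon\in\{-1,1\}^I$, let $z^\varepsilon$ be obtained from $z$ by replacing $a_i$ with $\varepsilon_i\eta_i$ for each $i\in I$. Then $z^\varepsilon\to z^*$ as $y\to y^*$. For $i\in I$, passing from $(t,z)$ to $(0,z^\varepsilon)$ changes none of $b_i$, $Db_i$ and $\|h_i\|>0$. In particular, $\bar P(0,\cdot)$ is differentiable at $z^\varepsilon$.

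The row of $D_z\bar P(t,z)$ belonging to $i\in I$ is

$$\frac{a_i\,Da_i+b_i\,Db_i}{\|h_i\|}-Da_i-Db_i ,$$

where $Da_i$ is a constant unit row. The same row of $D_z\bar P(0,z^\varepsilon)$ has $\varepsilon_i\eta_i$ in place of the factor $a_i$. The nonnegative weights

$$\pi_\varepsilon=\prod_{i\in I}\frac{1+\varepsilon_ia_i/\eta_i}{2}$$

satisfy $\sum_\varepsilon\pi_\varepsilon=1$ and $\sum_\varepsilon\pi_\varepsilon\varepsilon_i\eta_i=a_i$. Consequently,

$$D_z\bar P(t,z)=\sum_\varepsilon\pi_\varepsilon\,D_z\bar P(0,z^\varepsilon)+o(1).$$

Indeed, the degenerate rows agree exactly, and the other rows are continuous at $(0,z^*)$. The matrices $D_z\bar P(0,z^\varepsilon)$ are bounded, and their cluster points lie in $\mathcal J$ by definition. Since $\mathcal J$ is convex, (4.2) follows.

As $\mathcal J$ is a compact set of nonsingular matrices, $D_z\bar P$ has a bounded inverse near $y^*$. So does $D\Psi$, which is bounded and block triangular with diagonal blocks $1$, $1$ and $D_z\bar P$.

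Finally, regard $\bar G$ as a function of $y$. Then

$$\nabla\theta=D\Phi^T\Phi=D\Psi^T\Phi+(\nabla_s\theta)\nabla\bar G .$$

Solving for $\Phi$ and using the boundedness of $\nabla\bar G$ gives the second estimate in (4.1). □

The next lemma explains the role of the ratio $t/|\nabla_t\theta|$.

**Lemma 4.2** *Suppose that $|\nabla_t\theta|/t$ is bounded along some sequence in $\Omega$ converging to $y^*$. Then $\nabla\theta(y)$ has a finite limit as $y\to y^*$ in $\Omega$.*

*Proof* We have $\nabla\theta=\sum_j\Phi_j\nabla\Phi_j$, where the gradients are bounded near $y^*$. Any term with $\Phi_j(y^*)=0$ therefore tends to zero. This covers the degenerate components, and the other components, except possibly $F$, are $C^1$ near $y^*$. It remains to show that $\nabla\bar G$ has a limit when $F(y^*)>0$.

By (2.1) and the inequality $|\bar\phi(h)|\le3\|h\|$,

$$\frac{\nabla_t\theta}{t}=1+2F\int_V\frac{dv}{\rho}+\sum_{i=1}^{\ell}\frac{\bar\phi(h_i)}{\|h_i\|}\ \ge\ 2F\int_V\frac{dv}{\rho}-3\ell .$$

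Thus $\int_Vdv/\rho$ is bounded along the given sequence. By Fatou's lemma, $1/\rho(t^*,x^*,\cdot)$ is integrable, so $\rho(t^*,x^*,v)>0$ for almost every $v\in V$. The bounded integrands in (2.1) then converge almost everywhere as $y\to y^*$. Dominated convergence finishes the proof. □

We can now prove global convergence, that is, [11, Theorem 5.5].

**Theorem 4.1** *Let $\{y^k\}$ be an infinite sequence generated by Algorithm 3.1, and let $\{y^k\}_{k\in K}$ be a subsequence converging to $y^*$. Assume that $\bar P(t^*,\cdot)$ is CD-regular at $z^*$ and that*

$$\liminf_{k\in K}\frac{t^k}{|\nabla_t\theta(y^k)|}>0,\qquad \liminf_{k\in K}\frac{s^k}{s^k+\bar G(t^k,x^k)}>0. \tag{4.3}$$

*Then $\Phi(y^*)=0$.*

*Proof* Suppose that $\theta(y^*)>0$. Since $\theta(y^k)$ decreases to $\theta(y^*)$, all but finitely many steps are safe steps. By Lemma 4.2, $\nabla\theta$ has a limit $\xi$ at $y^*$, and $\xi\ne0$ by (4.1). Hence there is $\delta>0$ such that

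$$2\|\nabla\theta(y')-\nabla\theta(y)\|\le(1-\sigma)\kappa\|\nabla\theta(y)\| \tag{4.4}$$

for all $y,y'\in\Omega$ within distance $\delta$ of $y^*$.

Fix $\lambda\in\{1,r,r^2,\dots\}$ with $2\lambda\|\xi\|<\delta$. By Lemma 3.1, for large $k\in K$ the segment from $y^k$ to $y^k+\lambda d_G^k$ lies in $\Omega$ and within distance $\delta$ of $y^*$. The mean value theorem, (3.3) and (4.4) give

$$\theta(y^k+\lambda d_G^k)-\theta(y^k)\le\lambda\big(-\kappa+(1-\sigma)\kappa\big)\alpha_k\|\nabla\theta(y^k)\|^2 .$$

This is (3.2). Therefore $\lambda_k\ge\lambda$, and

$$\liminf_{k\in K}\big(\theta(y^k)-\theta(y^{k+1})\big)\ \ge\ \sigma\kappa\lambda\|\xi\|^2\liminf_{k\in K}\alpha_k .$$

The right-hand side is positive by (4.3), which contradicts the convergence of $\theta(y^k)$. □

**Remark** Under the supposition $\theta(y^*)>0$, the proof in [11] infers from (4.3) that $\lim\beta_k>0$, and hence that $t^*>0$. However, $\beta_k$ is a minimum over all earlier iterations, whereas (4.3) concerns only those in $K$. That inference therefore needs a further argument. The proof above does not use it, since Lemma 4.2 allows $t^*=0$.

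We turn to the rate of convergence. The next theorem contains [11, Theorem 5.6].

**Theorem 4.2** *Let $y^*$ be an accumulation point of a sequence $\{y^k\}$ generated by Algorithm 3.1. Assume that $\Phi(y^*)=0$ and that $\bar P(0,\cdot)$ is CD-regular at $z^*$. Then all but finitely many steps are fast steps, $y^k\to y^*$, and*

$$\|y^{k+1}-y^*\|=o(\|y^k-y^*\|).$$

*If the second derivatives of $f$, $g$ and $c$ are locally Lipschitz, then $\|y^{k+1}-y^*\|=O(\|y^k-y^*\|^2)$.*

*Proof* We have $t^*=0$. Also $s^*=0$, because $s^*$ and $\bar G$ are nonnegative. Thus $\Psi(y^*)=0$.

Let $y\in\Omega$ be near $y^*$, and put $e=y-y^*$. The definition of $E$ gives $e=D\Psi(y)^{-1}(\Psi(y)-E(y))$. By Lemmas 2.1 and 4.1, $\|e\|\le O(\|\Phi(y)\|)+o(\|e\|)$, and hence

$$\|e\|=O(\|\Phi(y)\|). \tag{4.5}$$

For $0<\beta\le\gamma\|\nabla\theta(y)\|^2$, the Newton point

$$y^+=y+D\Psi(y)^{-1}\big(\beta\bar y-\Psi(y)\big)$$

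lies in $\Omega$. Since $D\Phi$ is bounded and $\Phi$ is Lipschitz near $y^*$, we have $\beta=O(\|\Phi(y)\|^2)=O(\|e\|^2)$. Therefore, uniformly in $\beta$,

$$y^+-y^*=D\Psi(y)^{-1}\big(\beta\bar y-E(y)\big)=o(\|e\|). \tag{4.6}$$

Lipschitz continuity and (4.5) now give $\|\Phi(y^+)\|=o(\|\Phi(y)\|)$. Hence there is a ball centered at $y^*$ such that, for every $y\in\Omega$ in this ball and every such $\beta$,

$$\theta(y^+)\le\sigma\theta(y),\qquad \|y^+-y^*\|\le\tfrac12\|y-y^*\| .$$

Some iterate lies in this ball. By induction, every step from then on is a fast step and at least halves the distance to $y^*$. The superlinear rate is (4.6). Under the additional assumption, Lemma 2.1 improves the right-hand side of (4.6) to $O(\|e\|^2)$. □

Combining the two theorems gives [11, Corollary 5.1], together with a quadratic rate.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, $\Phi(y^*)=0$ and the whole sequence $\{y^k\}$ converges superlinearly to $y^*$. The convergence is quadratic if the second derivatives of $f$, $g$ and $c$ are locally Lipschitz.*

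**Remark** At this limit, $\bar P(0,z^*)=0$ and $\int_V\max\{0,g(x^*,v)\}\,dv=0$. If $V$ is the closure of its interior, continuity of $g$ shows that $x^*$ is feasible for (1.1). Discarding the indices with $u_i^*=0$ then exhibits $x^*$ as a KKT point of (1.1).

## 5 Final remarks

The integral term has only a small part in the convergence theory of Algorithm 3.1. The local analysis uses its nonnegativity and the boundedness of its gradient, but not its semismoothness. This is why the quadratic rate needs no condition on the zero set of $g(x^*,\cdot)$. The global analysis also needs a limit for the gradient of the merit function, and the first condition in (4.3) supplies it.

As in [11], CD-regularity and (4.3) are hypotheses, the number $p$ is given, and the integrals are taken to be exact. The sufficient conditions for CD-regularity in [11, Theorems 5.3 and 5.4] are separate results, which we have neither used nor reproved.
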